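# Error Bounded Solutions in Finite POMDPs: A Short Proof for Expected Value Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected Value Approximation (EVA) solves a finite partially observable Markov decision problem (POMDP) by incremental pruning. It discards any vector that nowhere improves by $\epsilon$ on the vectors already kept. Varakantham, Maheswaran, Gupta and Tambe showed that the resulting $T$-step policy loses at most $2\epsilon|\Omega|T$, where $\Omega$ is the set of observations. We prove this bound, with the same constant, by one short induction: we evaluate the formula that defines the algorithm on single vectors in place of sets. The argument also gives the discounted bound $2\epsilon|\Omega|/(1-\gamma)$, for $\gamma<1$, in the limit of many stages. It covers pruning over restricted belief regions as well, provided that they contain the starting belief and are closed under belief updates.

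## 1 Introduction

POMDPs model an agent that must act without seeing the state of the world. Optimal policies are expensive to compute, so one often accepts a loss in quality, and it is then important to know the size of that loss in advance.

Earlier algorithms fall into two groups. (1) Exact methods, such as Generalized Incremental Pruning (GIP) [Cassandra *et al.*, 1997], lose nothing but may keep very many vectors. (2) Approximate methods keep fewer, either by sampling beliefs [Pineau *et al.*, 2003] or by pruning with a tolerance $\epsilon$. EVA [Varakantham *et al.*, 2007] is of the last kind. Its main guarantee is that, on a finite POMDP with GIP-type cross-sum pruning, it loses at most $2\epsilon|\Omega|T$ over $T$ steps, whatever the size of the rewards.

The original proof has three layers: (a) a proof by contradiction, with three cases, for one pruning call; (b) an account of how errors in vector sets pass through cross-sums and unions; (c) a recursion that compares the approximate and optimal value functions through the Bellman equation.

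This paper replaces the three layers by one construction. We fix a belief and an optimal policy for it, and carry that policy through the algorithm. Whenever a vector in use is pruned, we exchange it for a survivor that is almost as good at the fixed belief. Then: (a) the survivor is supplied by the pruning test itself; (b) the one-stage error is read off by counting the exchanges in one formula; (c) the horizon is handled by the fact that observation probabilities sum to one. The bound belongs to Varakantham *et al.*; the contribution here is the proof.

## 2 Background: POMDPs

Let $\langle S,A,P,\Omega,O,R\rangle$ be a POMDP with finitely many states, actions and observations, and write $\Omega=\{1,\dots,m\}$. The discount factor is $\gamma\in[0,1]$, with $\gamma=1$ for the undiscounted problem. Put
$$r_a(s)=R(s,a),\qquad M_{a,o}(s,\tilde s)=P(s,a,\tilde s)\,O(\tilde s,a,o).$$

**Beliefs:** A belief $b$ is a probability distribution on $S$, written as a row vector. Given $b$ and an action $a$, let $p_o$ be the probability of observing $o$, and let $b_o$ be the updated belief (any belief if $p_o=0$). Bayes' rule says that $bM_{a,o}=p_ob_o$, and $\sum_o p_o=1$. Following [Cassandra *et al.*, 1997], define $\tau_{a,o}(v)=r_a/m+\gamma M_{a,o}v$. For any vectors $v_1,\dots,v_m\in\mathbb R^S$ we then have
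$$b\cdot\sum_o\tau_{a,o}(v_o)=b\cdot r_a+\gamma\sum_o p_o\,(b_o\cdot v_o).\tag{1}$$

**Policies:** A $t$-step policy $\pi$ consists of a first action $a$ and a $(t-1)$-step policy $\pi_o$ for each observation $o$. Its expected reward from $b$ is $b\cdot\alpha_\pi$, where
$$\alpha_\pi=\sum_o\tau_{a,o}(\alpha_{\pi_o})$$
and the $0$-step policy has vector $0$. The optimal value is $V_t^*(b)=\max_\pi b\cdot\alpha_\pi$. Randomized policies are mixtures of these policies and do no better.

## 3 Expected Value Approximation (EVA)

We first recall the algorithm of [Varakantham *et al.*, 2007]. Fix $\epsilon\ge0$. A finite nonempty set of vectors is pruned as follows.

---

**Algorithm 1** PRUNE($\mathcal U$)

1. Move one vector from $\mathcal U$ into an empty set $\mathcal V$.
2. While $\mathcal U$ is nonempty, pick $u\in\mathcal U$ and test whether some belief $b$ satisfies $b\cdot u\ge b\cdot v+\epsilon$ for all $v\in\mathcal V$.
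   - If so, move a vector of $\mathcal U$ that is best at this $b$ into $\mathcal V$.
   - If not, delete $u$ from $\mathcal U$.
3. Return $\mathcal V$.

---

The test is a linear program, taken to be solved exactly. Every pass shrinks $\mathcal U$, and nothing ever leaves $\mathcal V$. EVA has a particular rule for choosing the first vector, but our proof allows any rule and any order of testing.

Write $\mathcal U'$ for the output of PRUNE($\mathcal U$), and $\mathcal U\oplus\mathcal W=\{u+w:u\in\mathcal U,\ w\in\mathcal W\}$. EVA starts from $\mathcal V_0=\{0\}$. At stage $t$ it forms the sets $\mathcal U_{a,o}=\tau_{a,o}(\mathcal V_{t-1})$ and applies GIP-type cross-sum pruning:
$$\mathcal V_t=\Big(\bigcup_{a\in A}\big(\cdots(\mathcal U_{a,1}'\oplus\mathcal U_{a,2}')'\oplus\cdots\oplus\mathcal U_{a,m}'\big)'\Big)'.\tag{2}$$
For $m=1$ this reads $\mathcal V_t=(\bigcup_a\mathcal U_{a,1}')'$.

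Since PRUNE only selects among its inputs, each member of $\mathcal V_t$ is the vector of a $t$-step policy, which is stored with it. From belief $b$, the *EVA-policy* is the stored policy whose vector is best at $b$. It earns $V_t^\epsilon(b)=\max_{v\in\mathcal V_t}b\cdot v$, which is at most $V_t^*(b)$.

**Proposition 1** *For every finite POMDP, every $t\ge0$ and every belief $b$, EVA as defined by Algorithm 1 and (2) satisfies*
$$V_t^*(b)-V_t^\epsilon(b)\le e_t,\qquad\text{where}\quad e_t=2\epsilon|\Omega|\sum_{k=0}^{t-1}\gamma^k.$$
*In particular, the EVA-policy for a $T$-horizon problem loses at most $2\epsilon|\Omega|T$.*

**Proof.** We use induction on $t$. Both values are $0$ when $t=0$. For $t\ge1$, let $\pi$ be optimal at $b$, with first action $a$. By induction there are $v_o\in\mathcal V_{t-1}$ with $b_o\cdot v_o\ge b_o\cdot\alpha_{\pi_o}-e_{t-1}$. By (1), the vectors $u_o=\tau_{a,o}(v_o)\in\mathcal U_{a,o}$ satisfy
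$$b\cdot(u_1+\dots+u_m)\ge b\cdot\alpha_\pi-\gamma e_{t-1}.$$

For each input $u$ of a call to PRUNE, that call has an output $u'$ with $b\cdot u'\ge b\cdot u-\epsilon$: take $u$ itself if it is kept, and otherwise a member of $\mathcal V$ that made the test fail at $b$ when $u$ was deleted. Now evaluate (2) on vectors in place of sets:
$$v=\Big(\big(\cdots(u_1'+u_2')'+\cdots+u_m'\big)'\Big)'\in\mathcal V_t.$$
This expression has $2m$ primes: $m$ on the summands, $m-1$ on the partial sums, and one for the union. Each costs at most $\epsilon$ at $b$, so
$$b\cdot v\ge b\cdot\alpha_\pi-\gamma e_{t-1}-2m\epsilon=V_t^*(b)-e_t.\qquad\blacksquare$$

This completes the proof of the main theorem. Varakantham *et al.* also state, without proof or stopping rule, the bound $2\epsilon|\Omega|/(1-\gamma)$ for discounted infinite-horizon problems. As a bound on the computed values, it must be read as a limit. For example, with $\epsilon=0$, $0<\gamma<1$ and all rewards equal to $1$, no finite stage reaches the optimal value. Let $V^*$ be the optimal infinite-horizon value, and let $R_{\min}$ and $R_{\max}$ be the extreme rewards.

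**Proposition 2** *In the setting of Proposition 1, let $\gamma<1$. Following the $t$-step EVA-policy and then acting arbitrarily loses at most*
$$\frac{2\epsilon|\Omega|}{1-\gamma}+\gamma^t\,\frac{R_{\max}-R_{\min}}{1-\gamma}$$
*from any belief. Moreover, $\limsup_{t\to\infty}\sup_b|V^*(b)-V_t^\epsilon(b)|\le 2\epsilon|\Omega|/(1-\gamma)$.*

**Proof.** Against any policy, the loss over the first $t$ steps is at most $e_t\le2\epsilon|\Omega|/(1-\gamma)$. Under every policy, the remaining steps contribute between $\gamma^tR_{\min}/(1-\gamma)$ and $\gamma^tR_{\max}/(1-\gamma)$. This proves the first claim. It also shows that $V_t^*\to V^*$ uniformly, which with Proposition 1 proves the second. ■

**Other ways of executing the solution:** An agent may prefer to track its belief and choose afresh at each step. If the best vector of $\mathcal V_t$ at $b$ has first action $a$, then (1) gives
$$V_t^\epsilon(b)\le b\cdot r_a+\gamma\sum_o p_oV_{t-1}^\epsilon(b_o).\tag{3}$$
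So (3) also holds for the look-ahead action, which maximizes the right side. Iterating (3) shows that either choice of action earns at least $V_T^\epsilon(b)$ over $T$ steps, and hence meets the same bound.

Suppose further that $\gamma<1$ and that $V_t^\epsilon$ converges to a function $V$, which is necessarily bounded. Maximizing over $a$ in (3) and passing to the limit gives the same inequality with $V$ on both sides. Iterating it shows that the stationary look-ahead policy for $V$ earns at least $V$. By Proposition 2, this policy loses at most $2\epsilon|\Omega|/(1-\gamma)$, with no truncation term.

## 4 Dynamic Disjunctive Beliefs (DDB)

EVA may be combined with methods that ignore unreachable beliefs. Dynamic Beliefs (DB) [Varakantham *et al.*, 2005] confines the test in Algorithm 1 to one polytope per stage. DDB [Varakantham *et al.*, 2007] prunes the input set separately over each of several polytopes and returns the union of the outputs.

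Let $B_t$ be the union of the polytopes used when $t$ steps remain, and let $B_0$ be the set of all beliefs. Call these regions *closed under updates* if, for every $1\le t\le T$ and every action, $b\in B_t$ and $p_o>0$ imply $b_o\in B_{t-1}$. The regions of DB and DDB have this property by construction, because their coordinate bounds enclose every update of a belief in the preceding region.

**Proposition 3** *Let EVA on a finite POMDP prune over regions $B_1,\dots,B_T$ in either of these ways. If the regions are closed under updates, then $V_t^*(b)-V_t^\epsilon(b)\le e_t$ for all $t\le T$ and all $b\in B_t$.*

**Proof.** Repeat the proof of Proposition 1 for $b\in B_t$. If $p_o>0$, then $b_o\in B_{t-1}$ and the induction hypothesis supplies $v_o$. If $p_o=0$, any $v_o\in\mathcal V_{t-1}$ will do, since it has weight zero in (1). Take each $u'$ from the run of PRUNE over a polytope containing $b$. If that run deleted $u$, its test failed throughout the polytope, and so failed at $b$. The rest is unchanged. ■

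## 5 Comparison of Proofs

The proof of Proposition 1 takes the place of all three propositions of [Varakantham *et al.*, 2007] and assumes none of them.

| Task | Original argument | Argument here |
|---|---|---|
| One pruning call | Contradiction, using a belief of greatest advantage, the best kept and best pending vectors there, and three cases | The failed test, read at the fixed belief |
| One stage | Error bounds for three kinds of intermediate set, each relative to its exact counterpart | One vector with $2m$ primes |
| The horizon | A chain of Bellman inequalities, with maxima over full and reduced action sets | The linear identity (1) |

One can shorten the original while keeping its design. The routine way is to prove a sup-norm bound for PRUNE, show how upper envelopes behave under cross-sums and unions, identify the unpruned stage with the Bellman operator, and then use the optimality equation and the nonexpansiveness of that operator. Our proof needs only the pointwise form of the first of these steps. It never considers the exact algorithm or the envelope of an intermediate set, because a lower bound on $V_t^\epsilon(b)$ requires just one good member of $\mathcal V_t$.

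The two intermediate results of the original are recovered along the way. The existence of $u'$ at every belief is its one-call bound $\epsilon$. The construction of $v$ works for any action $a$ and any $u_o\in\mathcal U_{a,o}$, which is its one-stage bound $2\epsilon|\Omega|$.

## 6 Related Work

Among exact methods, the maps $\tau_{a,o}$ and the nested form of (2) are those of incremental pruning [Cassandra *et al.*, 1997], whose authors credit that method to Zhang and Liu and the pruning loop to Lark. Some exact variants, including region-based pruning [Feng and Zilberstein, 2004], use tests other than comparison with the vectors already kept. Like the original propositions on EVA, our results do not address approximate versions of those tests. Value iteration over subsets of the belief space is studied in [Zhang and Zhang, 2005; Varakantham *et al.*, 2005].

Among approximate methods, the closest work is [Varakantham *et al.*, 2007], from which we take the algorithm, the bound and the count of $2|\Omega|$ pruning losses per stage. Pruning with a tolerance, together with an error analysis, appears earlier in [Feng and Hansen, 2001], which we cite from memory. Amato *et al.* [2007] prove a bound for $\epsilon$-pruning in decentralized POMDPs. We have not compared the proofs in these two papers with ours line by line. The operator argument described in Section 5 is the standard analysis of approximate value iteration [Bertsekas and Tsitsiklis, 1996]. The truncation step in Proposition 2 and the use of (3) are also standard; see [Hauskrecht, 2000] on ways of extracting a controller from a value function.

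The idea of following one solution through a dynamic program, and replacing it by a nearby survivor after each trimming step, is classical. It is used to analyze approximation schemes for knapsack and subset sum [Ibarra and Kim, 1975; Cormen *et al.*, 2009, Section 35.5]. Our proof adapts it to POMDPs by letting the survivor depend on the belief at which it will be used.

## 7 Summary

For finite POMDPs with GIP-type cross-sum pruning, EVA's error bound follows from carrying one optimal policy through the algorithm. Each stage makes $2|\Omega|$ exchanges at a cost of at most $\epsilon$ each, which gives $2\epsilon|\Omega|T$ over $T$ steps. The same induction yields the discounted bound in the limit, and it applies within belief regions that are closed under updates.
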